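# Robust weighted completion time with budgeted uncertainty: an approximation scheme for uniform machines and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize the worst-case weighted sum of completion times of independent jobs without release dates, when the processing times lie in the budgeted set of Bertsimas and Sim. Bougeret, Pessoa and Poss proved this problem NP-hard on one machine. We give a polynomial time approximation scheme for any number of uniform machines and any budget. It extends to sets defined by a fixed number of separable linear or quadratic budgets with nonnegative coefficients, and it is efficient when the number of machines is fixed. Even if only one job may deviate, there is no fully polynomial scheme on one machine unless P = NP, and no efficient scheme on identical machines unless FPT = W[1]. Our main tool is an algorithm that attains the optimal cost for arbitrary nondecreasing job-dependent cost functions on uniform machines that are $1+\epsilon$ times faster. For unrelated machines we leave a gap: ratio $5+\epsilon$ is achievable, and ratio $2-\epsilon$ is not under the Almost-Exponential Time Hypothesis.

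**Keywords** approximation schemes, robust scheduling, uniform machines, parameterized complexity

## 1 Introduction

A schedule is often fixed before the durations of its jobs are known. We are given a set $J$ of $n$ jobs with weights $w_j\ge 0$ and a set of $m$ machines. A schedule $\sigma$ assigns each job to a machine and orders the jobs of each machine. There are no release dates, precedence constraints or preemptions. If the processing times $p$ are only known to lie in a set $U$, the cost of $\sigma$ is
$$F(\sigma)=\max_{p\in U}\sum_{j\in J}w_jC_j(\sigma,p),$$
where $C_j(\sigma,p)$ is the completion time of job $j$.

Without uncertainty, Smith's rule [21] solves the problem on one machine. Identical and uniform machines admit a polynomial time approximation scheme (PTAS) [20, 9]. They even admit an efficient one (EPTAS) [10], in which the exponent of the running time does not depend on the precision. Arbitrary uncertainty destroys these results. When $U$ is a list of scenarios, ratios below $6/5$ are NP-hard for one machine and unit weights [15].

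Bertsimas and Sim [6] proposed the set $U^\Gamma$, in which job $j$ takes time $p_{ij}=\bar p_{ij}+\xi_j\hat p_{ij}$ on machine $i$, with $\bar p,\hat p\ge0$, $\xi\in\{0,1\}^n$ and $\sum_j\xi_j\le\Gamma$. This set preserves the complexity and approximability of 0–1 problems with linear costs. Bougeret, Pessoa and Poss [8] studied how much of this survives in scheduling. For the makespan they gave approximation algorithms, later improved in [7]. For the weighted sum of completion times on one machine, they proved weak NP-hardness when $\Gamma=1$ and strong NP-hardness when $\Gamma$ is part of the input. Exact formulations appear in [1], but we know of no published approximation scheme for this objective.

Our algorithms handle a larger family of sets. A set with *$K$ budgets* lets $\xi$ range over
$$\Xi=\Big\{\xi\in[0,1]^n:\ \sum_{j}(\alpha_{kj}\xi_j+\beta_{kj}\xi_j^2)\le1,\ k=1,\dots,K\Big\},\qquad \alpha,\beta\ge0 .$$
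The convex hull of $U^\Gamma$ has one budget. Knapsack uncertainty sets and the nonnegative parts of axis-parallel ellipsoids are also of this form. In three-field notation we write $1$, $P$, $Q$ and $R$ for one, identical, uniform and unrelated machines. On uniform machines, $\bar p_{ij}=\bar p_j/s_i$ and $\hat p_{ij}=\hat p_j/s_i$, where $s_i$ is the speed of machine $i$.

We reduce the robust problem to a deterministic one in which job $j$ pays $f_j(C_j)$, for a nonnegative nondecreasing function $f_j$. The closest earlier result concerns that problem.

**Theorem 1 (Höhn, Mestre and Wiese [11])** *For every fixed $\epsilon>0$, one can compute in polynomial time a schedule for $1||\sum f_j(C_j)$ whose cost at speed $1+\epsilon$ is at most the optimal cost at speed 1.*

Constant ratios are also known on identical machines with preemption and migration [17, 5].

Our contributions are as follows. Section 2 gives the reduction, which together with Theorem 1 already yields a PTAS on one machine. It also proves strong NP-hardness for $\Gamma=1$, which excludes a fully polynomial scheme (FPTAS). Section 3 contains the two main results. We extend Theorem 1 to any number of uniform machines, in time $(m+1)^{h(\epsilon)}$ times a fixed polynomial, and deduce a PTAS for the robust problem. We then show that this PTAS cannot be made efficient, even on identical machines, unless FPT = W[1]. Section 4 treats unrelated machines, where our bounds do not match.

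| Machines | No uncertainty | Robust, fixed $K$ | Robust, already for $\Gamma=1$ |
|---|---|---|---|
| one | polynomial [21] | EPTAS | no FPTAS unless P = NP |
| identical, uniform | EPTAS [10] | PTAS | no EPTAS unless FPT = W[1] |
| unrelated | ratio at most $3/2$ [19] | ratio $5+\epsilon$ | no ratio $2-\epsilon$ under Almost-ETH |

As in [22, 11], we describe machines by patterns of slots, fill them by linear programming, and round as in [18]. The new step is to replace this linear program by an average of small overlapping programs, so that the patterns can be chosen by dynamic programming. The averaging is in the spirit of Baker's shifting technique [3] and of local algorithms for linear programs [13].

**Example for $1|U^\Gamma|\sum w_jC_j$** Let $\Gamma=1$, and take two jobs with $(w_j,\bar p_j,\hat p_j)$ equal to $(3,2,9)$ and $(1,1,0)$. The order $(1,2)$ has nominal cost 9 and robust cost 45. The order $(2,1)$ has nominal cost 10 and robust cost 37.

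**Notations** All data are rational, $|I|$ is the encoding length of the instance, and opt is its optimal value. We write $x^+=\max(x,0)$. Jobs of weight zero can be placed last, so we assume $w_j>0$. In the algorithms, $1/\epsilon\ge2$ is an integer.

## 2 Dualizing the budgets and the single machine case

### 2.1 Reduction to job-dependent costs

Let $i(j)$ be the machine of job $j$. Let $W_j$ be the total weight of $j$ and of the jobs that follow it on that machine. The processing time of $j$ delays exactly this weight, so
$$F(\sigma)=\sum_j\bar p_{i(j)j}W_j+\max_{\xi\in\Xi}\sum_j\xi_j\hat p_{i(j)j}W_j. \tag{1}$$
We use the classical exchange of weights and processing times (see for instance [16]).

**Observation 1** Reverse the order on every machine and regard $w_j$ as the *size* of job $j$. In this *mirror schedule*, on uniform machines, job $j$ completes at time $T_j=W_j/s_{i(j)}$.

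For $\theta\in\mathbb R^K_+$, define
$$f^\theta_{ij}(W)=\bar p_{ij}W+\max_{0\le\xi\le1}\Big(\xi\hat p_{ij}W-\sum_k\theta_k(\alpha_{kj}\xi+\beta_{kj}\xi^2)\Big).$$
This function is nonnegative, nondecreasing in $W$ and nonincreasing in $\theta$. It can be evaluated exactly in polynomial time. The next lemma adapts the dualization of [6].

**Lemma 1** *Let $\rho\ge1$. Suppose that, for any rational $\theta\ge0$, an algorithm returns a schedule for which $\sum_jf^\theta_{i(j)j}(W_j/\rho)$ is at most the minimum of $\sum_jf^\theta_{i(j)j}(W_j)$ over all schedules. Then $(K/\epsilon+1)^K|I|^{O(1)}$ calls to it give a schedule of robust cost at most $\rho(1+2\epsilon)\mathrm{opt}$.*

*Proof* The point $\xi=0$ satisfies all budgets strictly. Lagrangian duality and the homogeneity of (1) therefore give, for every schedule and every $\lambda>0$,
$$F(\sigma)=\lambda\min_{\theta\ge0}\Big(\sum_k\theta_k+\sum_jf^\theta_{i(j)j}(W_j/\lambda)\Big). \tag{2}$$

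We have $\mathrm{opt}=0$ exactly when every job has a machine with $\bar p_{ij}=\hat p_{ij}=0$, and this case is trivial. Otherwise $|\log\mathrm{opt}|$ is polynomially bounded. We try each power of two $V$ in this range, and each $\theta\in[0,V]^K$ whose entries are multiples of $\epsilon V/K$. By (2) with $\lambda=\rho$, each call returns a schedule with a computable upper bound on its robust cost. We keep the schedule with the smallest bound.

Let $\theta^*$ attain (2) for an optimal schedule and $\lambda=1$. Then $\theta_k^*\le\mathrm{opt}$. Take $V\in[\mathrm{opt},2\,\mathrm{opt})$ and round $\theta^*$ up to the grid. The bound obtained for this call is at most $\rho(\mathrm{opt}+\epsilon V)$. ∎

### 2.2 One deviating job: strong NP-hardness

A single deviation can enforce deadlines. This lets us adapt the usual reduction for $\sum w_jC_j$ with deadlines (compare [14]).

**Theorem 2** *Problem $1|U^\Gamma|\sum w_jC_j$ is strongly NP-hard for $\Gamma=1$. It has no FPTAS unless P = NP.*

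*Proof* Take a 3-PARTITION instance with integers $a_1,\dots,a_{3N}\in(A/4,A/2)$ of sum $NA$. Put
$$c_0=\sum_{j\le j'}a_ja_{j'},\qquad c_1=\sum_{k=0}^{N-1}(N-k)A,\qquad d=N(A+1),\qquad B=d(c_1+d+2).$$
Each integer gives an *item* with $w_j=\bar p_j=a_j$ and $\hat p_j=0$. For $k=0,\dots,N-1$, add a *separator* with weight 1, nominal time 0 and deviation $\lfloor B/d_k\rfloor$, where $d_k=k(A+1)+1$.

We argue in the mirror schedule. The first term of (1) equals $c_0$ plus the sum, over the separators, of the total size of the items after them. The second term is at least $B$, because of separator 0. If separator $k$ completes after $d_k$, the second term is at least $(B/d_k-1)(d_k+1)>B+c_1$.

Otherwise the second term equals $B$. Moreover, at least $k+1$ separators complete by time $d_k$, so the $(k+1)$st separator in the schedule is preceded by items of total size at most $kA$. The first term is then at least $c_0+c_1$, with equality exactly when all these bounds are tight. Hence cost $B+c_0+c_1$ is achievable if and only if a 3-partition exists. All numbers and objective values are polynomially bounded integers, which gives both claims. ∎

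## 3 Minimizing weighted completion time on identical and uniform machines

### 3.1 Job-dependent costs: optimal cost with extra speed

In this subsection job $j$ has size $w_j$ and pays $f_j(T_j)$ if it completes at time $T_j$.

Two standard approaches run into difficulties. Schemes for $\sum w_jC_j$ separate the time scales by delaying a few jobs considerably, which is impossible when $f_j$ acts as a deadline. The algorithm of [11] guesses the patterns of logarithmically many scales at once, which gives $m^{\Theta(\log n)}$ possibilities on identical machines. We show that a constant number of scales at a time is enough.

**Theorem 3** *Let the $f_j$ be nonnegative, nondecreasing and computable in polynomial time. On uniform machines, one can compute a schedule with*
$$\sum_jf_j\big(T_j/(1+\epsilon)\big)\le\min_\sigma\sum_jf_j(T_j(\sigma))$$
*in time $(m+1)^{h(\epsilon)}|I|^{O(1)}$, for a computable function $h$.*

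It suffices to prove this with $1+O(\epsilon)$ in place of $1+\epsilon$. We use the constants
$$q=1+\epsilon,\quad r=\lceil\log_q\epsilon^{-2}\rceil,\quad L=\frac{15r}{\epsilon^2},\quad \gamma=\frac1L,\quad G=r(1+\lceil\log_2L\rceil),\quad \eta=\frac{\epsilon^2}{G+2},$$
and the inequality $\sum_{k\ge0}q^{-k}\le2/\epsilon$.

**Rounding.** Scale sizes and speeds together so that the largest speed is 1. Round speeds up and sizes down to powers of $q$. This divides each completion time by a factor between 1 and $q^2$. From now on $w_j=q^{u_j}$, and a machine of *class* $c\ge0$ has speed $q^{-c}$. Let $m_c$ be the number of machines of class $c$. Let $N(c)$ and $S(c)$ be the number and the total speed of the machines of class at most $c$. Both are zero for $c<0$.

Fix an optimal schedule of the original instance. Let the *level* $t_j^*$ be the least integer $t$ such that $j$ completes by $q^t$ after rounding. With $\phi_j(t)=f_j(q^{t-1})$, we have $\sum_j\phi_j(t_j^*)\le\mathrm{opt}$. Furthermore,
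$$\text{on a machine of class $c$, the jobs with $t_j^*\le t$ have total size at most } q^{t-c}. \tag{3}$$

Let $t_0=\min_ju_j$, and let $t_1$ be the least integer with $\sum_jw_j/\min_is_i\le\gamma q^{t_1}$. There are $|I|^{O(1)}/\epsilon$ levels from $t_0$ to $t_1$, and $u_j\le t^*_j\le t_1$.

A *pair* is a couple $(j,t)$ with $u_j\le t\le t_1$. Its *age* is $a=t-u_j$. Job $j$ can complete by $q^t$ on class $c$ only if $c\le a$. It is *small* for class $c$ at level $t$ if $a\ge c+r$, in which case $w_j\le\epsilon^2q^{t-c}$.

**Light vectors.** We first describe the additional work that the extra speed can absorb.

**Definition 1** A nonnegative vector $x$, indexed by the jobs with $u_j\le t$, is *$\lambda$-light at level $t$* if
$$\sum_{j:\,t-u_j\le a}w_jx_j\le\lambda q^tS(a-r)\qquad\text{for all }a\ge0 .$$
An age $a\ge0$ is *steep* if $S(a)>2S(a-r)$. Let $g(a)$ be the number of steep ages in $[0,a]$. The *zone* of a pair of age $a$ is $g(a)$.

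A set of jobs is light if its indicator vector is. Decreasing entries preserves lightness, and the parameters $\lambda$ add when vectors are added.

**Lemma 2**

(i) *If $a'\le a$ and $g(a)-g(a')\ge kr$ for an integer $k\ge0$, then $S(a')\le2^{-k}S(a)$.*

(ii) *If the restriction of $x$ to each zone is $\lambda$-light at level $t$, then $x$ is $3r\lambda$-light at level $t$.*

(iii) *A $\lambda$-light vector at level $t$ can be split among the machines so that machine $i$ receives volume at most $\lambda s_iq^t$, made only of jobs that are small for it.*

*Proof* (i) We use induction on $k$, the case $k=0$ being clear. Let $b$ be the largest steep age at most $a$. At least $r$ steep ages lie in $(a',b]$, so $b-r\ge a'$. Also $g(b-r)\ge g(a)-r$. Hence $S(a')\le2^{1-k}S(b-r)\le2^{-k}S(b)\le2^{-k}S(a)$.

(ii) Fix $a$. For each zone $z\le g(a)$, let $a_z$ be its largest age not exceeding $a$. This zone contributes at most $\lambda q^tS(a_z-r)$ to the sum in Definition 1. We have $g(a-r)-g(a_z-r)\ge g(a)-z-r$. By (i), $S(a_z-r)\le2^{-k}S(a-r)$ whenever $g(a)-z\ge(k+1)r$. The total is thus at most $\lambda q^tS(a-r)\,(r+r\sum_{k\ge0}2^{-k})$.

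(iii) Place the jobs greedily and fractionally, by increasing age. A job of age $a$ may use all classes up to $a-r$. Their total capacity is $\lambda q^tS(a-r)$, which suffices by Definition 1. ∎

**Plans.** We next describe the machines without naming any job.

**Definition 2** A *pattern* consists of nonnegative integers $n_0,\dots,n_{r-1}$ and nonnegative multiples $v_0,\dots,v_G$ of $\eta$. On a machine of class $c$ at level $t$, it offers

- for each $k$, $n_k$ *slots* for jobs of age $c+k$;
- for each $l$, a *pool* of volume $v_lq^{t-c}$ for small jobs of zone $g(c)+l$.

Its relative volume is $\mathrm{vol}=\sum_kn_kq^{-k}+\sum_lv_l$.

Let $D$ be the directed multigraph whose vertices are the multiples of $\eta$ in $[0,1+2\epsilon]$. It has an arc from $\ell$ to $\ell'$ for each pattern with $\ell/q+\mathrm{vol}\le\ell'$. Its number $A$ of arcs depends only on $\epsilon$. A walk in $D$ with one arc for each level $t_0,\dots,t_1$ satisfies
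$$\sum_{t'\le t}q^{t'}\mathrm{vol}_{t'}\le(1+2\epsilon)q^t\qquad\text{for all }t. \tag{4}$$

Let $r'\ge r$ be the least integer with $4Aq^{-r'}/\epsilon\le\gamma$. Put $\mu_c=1$ for $c<r'$ and $\mu_c=N(c-r')$ for $c\ge r'$. In class $c$, form $b_c=\lfloor m_c/\mu_c\rfloor$ disjoint *bundles* of $\mu_c$ machines.

**Definition 3** A *plan* gives each bundle a walk, which all its machines follow. Machines outside the bundles use the zero pattern. We record a plan by the numbers $Y_{c,t}(e)$ of bundles of class $c$ that use arc $e$ at level $t$.

For a level $t$ and a zone $z$, let $P_{t,z}(Y)$ be the set of vectors $x'+x''$, indexed by the jobs of zone $z$ at level $t$, such that $x'\ge0$ can be assigned fractionally to the slots and pools of level $t$, and $x''$ is $2\gamma$-light at level $t$.

Each slot or pool serves only one zone, so different sets $P_{t,z}(Y)$ never compete for it. Each set is convex and has a linear description of polynomial size in auxiliary variables.

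**Lemma 3** *There is a plan $Y^*$ such that, for all $t$ and $z$, the indicator vector of $\{j: t_j^*=t,\ g(t-u_j)=z\}$ belongs to $P_{t,z}(Y^*)$.*

*Proof* We remove two $\gamma$-light sets from each level of the optimal schedule and fit the rest into a plan.

First remove each job that runs on a class $c$ and whose zone at level $t_j^*$ exceeds $g(c)+G$. Removed jobs of level $t$ and age at most $a$ come from classes $c$ with $g(c)<g(a)-G$. For the largest such $c$ we have $g(a-r)-g(c)\ge G-r$. Lemma 2(i) then gives $S(c)\le\gamma S(a-r)$. By (3), these jobs have total size at most $q^tS(c)$, so the removed set is $\gamma$-light.

The remaining jobs of one machine and one level define a pattern, once the pool volumes are rounded up. Set $\ell_{t_0-1}=0$, and let $\ell_t$ be $\ell_{t-1}/q+\mathrm{vol}_t$ rounded up to a multiple of $\eta$. Rounding adds at most $(G+2)\eta=\epsilon^2$ per level, so (3) gives $\ell_t\le1+2\epsilon$. Each machine therefore follows a walk. Let $y_{c,t}(e)$ count the machines of class $c$ that use arc $e$ at level $t$.

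For $c<r'$ take $Y^*_{c,t}=y_{c,t}$. For a nonempty class $c\ge r'$, the numbers $(b_c/m_c)y_{c,t}(e)$ form a flow of integer value $b_c$ in the time expansion of $D$. There is an integer flow $Y^*$ of the same value that differs from it by less than 1 on each arc. This flow decomposes into $b_c$ walks. Since $\mu_cb_c\ge m_c-\mu_c$ and $y_{c,t}(e)\le m_c$,
$$\mu_cY^*_{c,t}(e)\ge y_{c,t}(e)-2\mu_c .$$
So the jobs of level $t$ fit once we remove those of at most $2A\mu_c$ machines from each class $c\ge r'$. By (3), the jobs of age at most $a$ removed in this way have total size at most
$$2A\sum_{c=r'}^{a}N(c-r')q^{t-c}\le2Aq^t\sum_{c'\le a-r'}m_{c'}\,\frac2\epsilon\, q^{-c'-r'}\le\gamma q^tS(a-r).\qquad∎$$

**Local programs.** The *position* of a pair is its level minus its zone:
$$\pi(j,t)=t-g(t-u_j).$$

**Observation 2** For $t>u_j$, the difference $\pi(j,t)-\pi(j,t-1)$ is 0 if the age $t-u_j$ is steep, and 1 otherwise.

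Put $\Delta_{jt}=\phi_j(t+1)-\phi_j(t)\ge0$ for $t<t_1$, and $\Delta_{jt_1}=0$. A job of level $t_j$ pays $\phi_j(u_j)+\sum_{u_j\le t<t_j}\Delta_{jt}$. Let $\Phi_0=\sum_j\phi_j(u_j)$.

A *window* is a set $B=\{p,\dots,p+L-1\}$ of integers. Job $j$ *enters $B$ at level $t$* if $t>u_j$, $\pi(j,t-1)=p-1$ and $\pi(j,t)=p$.

The program of $B$ has a variable $x_{jt}\ge0$ for each pair with position in $B$. It also has a *credit* $e_j\ge0$ for each job that enters $B$, which stands for work done before the window. For the other jobs $e_j=0$. The program is
$$\mathrm{val}(B,Y)=\min\sum_{(j,t):\,\pi(j,t)\in B}\Delta_{jt}\Big(1-e_j-\sum_{t'\le t:\ \pi(j,t')\in B}x_{jt'}\Big)^+$$
subject to two conditions:

- whenever $t-z\in B$, the variables $x_{jt}$ of level $t$ and zone $z$ form a vector of $P_{t,z}(Y)$;
- for every $t$, the credits of the jobs entering $B$ at level $t$ form a 2-light vector at level $t$.

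This is a feasible linear program. The *score* of a plan is
$$\Psi(Y)=\Phi_0+\frac1L\sum_B\mathrm{val}(B,Y),$$
where the sum runs over all windows that contain the position of some pair. A single window may use far more credit than the machines can supply. Only one of the $L$ windows containing a given position starts there, however, so the credits become affordable after averaging.

**Algorithm 1**

- **Phase 1** Find a plan $Y$ of minimum score.
- **Phase 2** Average optimal solutions of the programs $\mathrm{val}(B,Y)$, treating the credits as real work.
- **Phase 3** Round the resulting fractional assignment, and sequence each machine by nondecreasing level.

**Lemma 4** $\Psi(Y^*)\le\sum_j\phi_j(t^*_j)$.

*Proof* Fix a window $B$. Set $x_{jt}=1$ if $t=t_j^*$. Set $e_j=1$ if $j$ enters $B$ at a level greater than $t_j^*$. Set all other variables to zero. Lemma 3 gives the first condition.

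For the second, fix $t$ and $a$. By Observation 2, entering jobs have ages that are not steep. Let $a'$ be the largest such age in $[0,a]$; if there is none, there is nothing to prove. The credited jobs of age at most $a$ entering at level $t$ complete by $q^t$ on classes at most $a'$. Their total size is at most
$$q^tS(a')\le2q^tS(a'-r)\le2q^tS(a-r).$$

Now let $\pi(j,t)\in B$ and $t\ge t_j^*$. Either $\pi(j,t^*_j)\in B$, or $j$ enters $B$ after level $t_j^*$. In both cases the pair costs nothing. Every other pair costs at most $\Delta_{jt}$. Each position lies in exactly $L$ windows, and the claim follows. ∎

Phase 3 uses the rounding of Shmoys and Tardos [18] in the following form. Given a fractional assignment of jobs to bins, one can find in polynomial time an integral assignment within its support and of no larger cost, with two properties. The number of jobs in each bin is at most its fractional number rounded up. The volume in each bin is at most its fractional volume plus the largest size in its support.

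**Lemma 5** *From any plan $Y$ one can compute a schedule and levels $t_j$ such that $\sum_j\phi_j(t_j)\le\Psi(Y)$ and each job $j$ completes by $(1+6\epsilon)q^{t_j}$ in the rounded instance.*

*Proof* Let $(x^B,e^B)$ be optimal for window $B$. Let $e_{jt}=e_j^B$ if $j$ enters a window $B$ at level $t$, and $e_{jt}=0$ otherwise. Define
$$\bar x_{jt}=\frac1L\sum_{B\ni\pi(j,t)}x^B_{jt}+\frac{e_{jt}}L+\mathbb 1[t=t_1].$$
Fix a level $t$ and a zone $z$, and consider the three terms.

- The first is an average of $L$ vectors of $P_{t,z}(Y)$, so it lies in that set.
- The second comes only from the window starting at $t-z$, so it is $2\gamma$-light.
- The third is $\gamma$-light. Indeed $\sum_jw_j\le\gamma q^{t_1}$, all ages at level $t_1$ are at least $r$, and $S(0)\ge1$.

By Lemma 2(ii), the vector of level $t$ thus fits into the slots and pools, apart from a remainder that is $15r\gamma$-light. As $15r\gamma=\epsilon^2$, Lemma 2(iii) places this remainder using volume at most $\epsilon^2s_iq^t$ on machine $i$.

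Let $X_{jt}=\sum_{t'\le t}\bar x_{jt'}$. If $\pi(j,t)\in B$ and $j$ enters $B$, it does so at a level at most $t$. Hence
$$X_{jt}\ge\frac1L\sum_{B\ni\pi(j,t)}\Big(e_j^B+\sum_{t'\le t:\ \pi(j,t')\in B}x^B_{jt'}\Big).$$
Since $X_{jt_1}\ge1$, we may keep exactly the earliest unit of each job. Charge $\phi_j(t)$ per unit of $j$ kept at level $t$. The total cost is $\Phi_0+\sum_{j,t}\Delta_{jt}(1-X_{jt})^+$. This is at most $\Psi(Y)$, because $x\mapsto(1-x)^+$ is convex and nonincreasing.

Apply the rounding with one bin per slot, and one bin for all the small jobs of each machine and level. Each slot receives at most one job. Each other bin gains volume at most $\epsilon^2s_iq^t$. So machine $i$ receives volume at most $(\mathrm{vol}_t+2\epsilon^2)s_iq^t$ at level $t$. By (4), its jobs of level at most $t$ complete by $(1+2\epsilon+4\epsilon)q^t$. ∎

**Lemma 6** *A plan of minimum score can be found in time $(m+1)^{h(\epsilon)}|I|^{O(1)}$.*

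*Proof* For an integer $p$, define the *state* $Z_p=(Y_{c,\,p+g(c)})_c$, omitting levels outside $[t_0,t_1]$. Nonnegative integer vectors $Y_{c,t}$ come from a plan exactly when each sums to $b_c$ and consecutive levels satisfy flow conservation. These conditions involve only two consecutive states.

The set $P_{t,z}(Y)$ depends only on the vectors $Y_{c,t}$ with $g(c)\le z\le g(c)+G$. These belong to $Z_{t-z},\dots,Z_{t-z+G}$. Hence $\mathrm{val}(B,Y)$ depends on $L+G$ consecutive states. Minimizing $\Psi$ is therefore a shortest path problem in a layered graph whose vertices are tuples of $L+G$ consecutive states.

It remains to count the states. For $c\ge r'$ we have
$$b_c+1\le\frac{m_c+\mu_c}{\mu_c}\le\frac{N(c)}{N(c-r')},$$
and the product of these ratios telescopes to at most $m^{r'}$. The classes $c<r'$ contribute a factor at most $(m+1)^{r'}$. So each state takes at most $\prod_c(b_c+1)^A\le(m+1)^{2r'A}$ values. ∎

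By Lemmas 4–6, Algorithm 1 finds levels with $\sum_jf_j(q^{t_j-1})\le\mathrm{opt}$. In the original instance its schedule has $T_j\le q^3(1+6\epsilon)q^{t_j-1}$. This proves Theorem 3.

### 3.2 Fixed number of budgets: PTAS

**Corollary 1** *For sets with $K$ budgets, the robust weighted sum of completion times on uniform machines can be approximated within $1+\epsilon$ in time $(K/\epsilon)^{O(K)}(m+1)^{h(\epsilon)}|I|^{O(1)}$, for a computable function $h$. In particular, $Q|U^\Gamma|\sum w_jC_j$ has a PTAS when $\Gamma$ and $m$ are part of the input, and an EPTAS when $m$ is fixed.*

*Proof* On uniform machines, $f^\theta_{ij}(W)$ depends only on $j$ and $W/s_i$. By Observation 1, applying Theorem 3 to mirror schedules gives the algorithm required in Lemma 1, with $\rho=1+\epsilon$. It remains to rescale $\epsilon$. ∎

The same scheme applies when the weights, instead of the processing times, are uncertain. The objective then has the form (1) without mirroring.

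### 3.3 Identical machines: no EPTAS

**Theorem 4** *Unless FPT = W[1], problem $P|U^\Gamma|\sum w_jC_j$ has no EPTAS, even when $\Gamma=1$ and $\bar p=0$.*

We set $\hat p_j=1/d_j$ and work with mirror schedules, so that $F=\max_jT_j/d_j$. We call $d_j$ the *deadline* of $j$. This special case is known as the weighted makespan, and Sun [23] states a randomized efficient scheme for it. We have not checked in which sense that guarantee holds. By the reduction below, a bound on the expected maximum would give randomized fixed-parameter algorithms for W[1].

We reduce from bin packing with $k$ bins of capacity $B$ and sizes in unary, which is W[1]-hard in $k$ [12]. By adding unit items, we may assume that the sizes sum to $kB$.

**A token game.** Tokens are integers between 1 and $C=4k+2$. For $i=1,\dots,k$, the *control* tokens are $S=k+1$ and $X_i^\pm=S\pm i$. The *data* tokens are $O=3k+2$ and $Z_i^\pm=O\pm i$. The rules are
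$$\begin{aligned}
\mathrm{open}_i&:(S,S)\to(X_i^+,X_i^-), &\qquad \mathrm{count}_i&:(X_i^+,O,O)\to(X_i^+,Z_i^+,Z_i^-),\\
\mathrm{close}_i&:(X_i^+,X_i^-)\to(S,S), & \mathrm{keep}_v&:(v)\to(v).
\end{aligned}$$
Every rule preserves the number and the sum of the tokens. In a *round*, all current tokens must be partitioned into inputs of permitted rules. They are then replaced by the outputs.

Keeping a data token is always permitted. An item of size $a$ gives $a+2$ consecutive rounds, which also permit the following rules, for all $i$:

- $\mathrm{open}_i$ in the first round;
- $\mathrm{count}_i$ and $\mathrm{keep}_{X_i^-}$ in each of the next $a$ rounds;
- $\mathrm{close}_i$ in the last round.

Let $R$ be the total number of rounds. The game starts with two tokens $S$ and $2kB$ tokens $O$. The *target* consists of two tokens $S$ and $B$ copies of each $Z_i^+$ and each $Z_i^-$.

**Observation 3** The target is reachable if and only if the items can be packed. Indeed, for each item the control tokens force the choice of one index $i$, and then one application of $\mathrm{count}_i$ per unit of size.

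**Grids.** Give each rule a $6\times6$ grid of cells. Each column $b$ has an *offset* $o_b$. There is one *input column* of offset $v$ for each input token $v$, and one column of offset $-v$ for each output token $v$. The other columns have offset 0. Thus $\sum_bo_b=0$. A *line* is a row or a column of a grid, and rows have offset 0.

**Lemma 7** *From $k$ alone one can compute an integer $\chi$ for each cell, such that a multiset of six cells has $\chi$-sum zero if and only if it is a line.*

*Proof* Let $\mathcal L$ be the linear span of the indicator vectors of all lines. On each grid, a nonnegative integer vector of $\mathcal L$ has entries of the form $x_a+y_b$. After shifting so that $\min_by_b=0$, all $x_a$ and $y_b$ are nonnegative integers. Such a vector is therefore a sum of lines, and if its entries sum to 6 it is a single line.

The finitely many other multisets of six cells lie outside $\mathcal L$. Hence some integer linear form vanishes on $\mathcal L$ and on none of them. It can be found by enumeration. ∎

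**The instance.** Put $\nu=2kB+2$ and take $m=6C\nu$ machines. Define
$$Q=4C+1,\qquad E=8C\max|\chi|+C,\qquad H=9E,\qquad D_\tau=6H\sum_{\tau'=0}^{\tau}Q^{\tau'}.$$
The jobs come in rounds $0,\dots,R+1$.

- Round 0 has $m$ jobs of deadline $D_0$. There is one of size $6H-v$ for each initial token $v$, and the others have size $6H$.
- Round $\tau\in\{1,\dots,R\}$ has $C\nu$ copies of grids of permitted rules, with at least $\nu$ copies of each. This is possible because at most $4k+1$ rules are permitted. Each cell $(a,b)$ of each copy gives a job of size $Q^\tau(H+8C\chi+\mathbb 1[a=1]\,o_b)$. Its deadline is $D_\tau+vQ^\tau-(v-\frac14)Q^{\tau-1}$ if $o_b=v>0$, and $D_\tau+Q^\tau/2$ otherwise.
- Round $R+1$ has $m$ jobs of size $6HQ^{R+1}$. There is one of deadline $D_{R+1}-(v-\frac14)Q^R$ for each target token $v$. The others have deadline $D_{R+1}+Q^{R+1}/2$.

A line of offset $o$ in round $\tau$ has total size $(6H+o)Q^\tau$. We define the offsets of the jobs of rounds 0 and $R+1$ by the same formula.

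Call a machine *regular* in a round if it receives exactly one line, or exactly one job in rounds 0 and $R+1$. If it is regular up to round $\tau$, with offsets $o^{(0)},\dots,o^{(\tau)}$, its load from these rounds is
$$D_\tau+\sum_{\tau'\le\tau}o^{(\tau')}Q^{\tau'},\qquad\text{where }\Big|\sum_{\tau'<s}o^{(\tau')}Q^{\tau'}\Big|\le\frac{Q^s}4\ \text{ for all } s\le\tau. \tag{5}$$
A machine *holds token $v$* after a round if its offset in that round is $-v<0$.

**Lemma 8** *If the target is reachable, then $\mathrm{opt}\le1$.*

*Proof* Follow a successful play, and process the rounds in order. In rounds $1,\dots,R$, split one copy of a grid into columns for each application of its rule, and split the unused copies into rows. Put each input column on the machine holding its token. Give the other lines to the other machines, one each.

By (5), each input column finishes by its deadline. Every other line has offset at most 0. It therefore finishes by $D_\tau+Q^\tau/4$, which precedes all deadlines of the round.

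In round 0, give one job to each machine. Do the same in round $R+1$, putting the job of each target token on a machine that holds it. By (5), these deadlines are met too. ∎

**Lemma 9** *Let $\epsilon=1/(27HQ)$. If some schedule has $F\le1+\epsilon$, then the target is reachable.*

*Proof* Deadlines increase with the rounds, and those of round $\tau$ are at most $D_\tau+CQ^\tau\le13HQ^\tau$. Consider a machine that receives a job of round $\tau$. Its load from rounds $0,\dots,\tau$ exceeds the largest deadline of its round-$\tau$ jobs by less than $Q^{\tau-1}/2$. We call this the *tolerance*.

We show by induction that all machines are regular. In rounds 0 and $R+1$, two jobs on one machine would exceed the tolerance, so each machine receives one.

In any other round, seven jobs have total size at least $(6H+2E)Q^\tau$. By (5) this exceeds the tolerance. The round has $6m$ jobs, so each machine receives exactly six. Six jobs with positive $\chi$-sum have total size at least $(6H+2C)Q^\tau$, which also exceeds the tolerance. The whole round has $\chi$-sum zero, so every machine has $\chi$-sum zero. By Lemma 7, every machine receives a line.

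Fix a rule and a round. For each cell $(a,b)$, the number of uses of row $a$ plus the number of uses of column $b$ equals the number of copies of the grid. So all columns are used equally often. We regard this common number as the number of applications of the rule. The tokens held after the round are then exactly the outputs of the applied rules.

An input column of offset $v$ must be on a machine that holds a token of value at least $v$. Otherwise the previous offset is at least $1-v$, and by (5) the deadline is exceeded by at least $Q^{\tau-1}/2$. The same holds for the job of a target token $v$.

Consequently the sum of the tokens never increases. At the end it is at least the sum of the target, which equals the initial sum. Equality thus holds throughout. Every token is consumed by an input of exactly its value, and the final tokens are the target. This is a successful play. ∎

The value $\epsilon$ in Lemma 9 depends only on $k$. The instance is built in time bounded by a function of $k$ times a fixed polynomial. By Observation 3 and Lemmas 8 and 9, an EPTAS would solve unary bin packing in fixed-parameter time. This proves Theorem 4.

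## 4 Minimizing weighted completion time on unrelated machines

### 4.1 Fixed number of budgets: constant ratio

**Theorem 5** *For fixed $K$ and $\epsilon>0$, the robust weighted sum of completion times on unrelated machines has a polynomial time $(5+\epsilon)$-approximation.*

*Proof* Let $q=1+\epsilon$. We supply the algorithm of Lemma 1 with $\rho=5q$, and then rescale $\epsilon$. Use variables $x_{ijt}\ge0$ for the integers $t$ with $w_j\le q^t\le q\sum_{j'}w_{j'}$, and solve
$$\min\sum_{i,j,t}f^\theta_{ij}(q^{t-1})x_{ijt}\quad\text{s.t.}\quad\sum_{i,t}x_{ijt}=1\ \ \forall j,\qquad\sum_j\sum_{t'\le t}w_jx_{ijt'}\le q^t\ \ \forall i,t .$$
Giving each job the level $\lceil\log_qW_j\rceil$ shows that this is a relaxation.

Group the jobs by the intervals $(2^{u-1},2^u]$ containing their weights. For every machine, group and $t$, require that the number of assigned jobs of level at most $t$ be at most its fractional value rounded up. These constraints are nested for each machine and group. A minimum cost flow therefore gives an integral assignment that satisfies them at no larger cost.

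The load of a machine up to level $t$ is at most
$$2q^t+\sum_{u:\,2^{u-1}<q^t}\min(2^u,q^t)\le5q^t.$$
Ordering the mirror schedule by level gives $W_j/(5q)\le q^{t-1}$ for each job of level $t$. ∎

### 4.2 One deviating job: no ratio below 2

In the single-source layered max-min degree arborescence problem, a digraph has layers $0,\dots,h$, with a single root in layer 0 and arcs from each layer to the next. A *$b$-tree* is an arborescence from the root in which every vertex outside the last layer has at least $b$ children. The goal is to maximize $b$.

Azar, Panigrahi and Vardi [2] prove that this problem has no polynomial time polylogarithmic approximation under Almost-ETH. This hypothesis states that 3-SAT on $n$ variables cannot be solved in time $2^{O(n^{1-\delta})}$ for any $\delta>0$. We adapt the known reduction from this problem to the makespan [4, 2].

**Theorem 6** *Under Almost-ETH, $R|U^\Gamma|\sum w_jC_j$ has no polynomial time $(2-\epsilon)$-approximation for any fixed $\epsilon>0$, even when $\Gamma=1$ and $\bar p=0$.*

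*Proof* Fix a candidate value $b$ and create one machine per vertex. One job of weight 1 is allowed only on the root. Each vertex $v$ of a layer $\ell<h$ *owns* $b$ jobs of weight $b^{-\ell-1}$, which are allowed on $v$ and on its out-neighbors. On a machine of layer $\ell$, allowed jobs have deviation $b^\ell$ and all other jobs have deviation $2b^h$.

A schedule of cost below 2 uses only allowed assignments. By (1), its cost is then the maximum load, where a machine counts $1/b$ for each job it owns and 1 for each other job.

A $b$-tree, pruned to degree exactly $b$, gives cost 1. Each tree vertex sends its jobs to its children, and every other vertex keeps its jobs.

Conversely, suppose the cost is at most $2-\epsilon$. Each machine receives at most one job that it does not own. If it receives one and is not in the last layer, it sends at least $\epsilon b$ of its own jobs to distinct out-neighbors. Starting from the root, we obtain a $\lceil\epsilon b\rceil$-tree. Trying all values of $b$ would thus give a $1/\epsilon$-approximation, contradicting [2]. ∎
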